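\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\orth}{\mathrm{orth}}
\newcommand{\TAM}{\mathcal{TAM}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\Large A Short Proof of Matrix Completion from $O(n)$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an incoherent $n\times n$ matrix of rank $k$ from entries placed on sparse random regular bipartite graphs. For bounded rank, incoherence and condition number, Gamarnik, Li and Zhang proved that their Thresholded Alternating Minimization algorithm reaches relative Frobenius error $\epsilon$ from $O(n\log^2(1/\epsilon))$ entries, and from $O(n\log(1/\epsilon))$ entries under an additional isometry assumption.

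We give a short proof of both statements for the same algorithm. The proof also lowers the rank factor in the required degree from $k^4$ to $k^3$, and it allows one graph to be reused in all iterations.

One elementary mixing inequality controls the initialization, the least squares error and the effect of thresholding. The analysis of the iterates is therefore deterministic, and the configuration model and large deviation estimates of the original proof are not needed.
\end{abstract}

\section{Introduction}

In matrix completion one observes a small set of entries of an unknown $n\times n$ matrix $M$ of rank $k$, and looks for a matrix $\tilde M$ with $\|M-\tilde M\|_F\le\epsilon\|M\|_F$. In the following discussion the rank $k$, the condition number $\kappa$ and the incoherence parameter $\mu_0$ are treated as constants.

Under uniform sampling, Jain, Netrapalli and Sanghavi \cite{JNS13} proved that alternating minimization solves this problem from $O(n\log n\log(1/\epsilon))$ entries. Gamarnik, Li and Zhang \cite{GLZ17} removed the factor $\log n$ by sampling along random regular bipartite graphs of constant degree $d$. At constant degree some of the $k\times k$ Gram matrices inverted by alternating minimization can be singular. Their algorithm, Thresholded Alternating Minimization ($\TAM$), therefore forces the eigenvalues of these matrices into a fixed interval. Their main result \cite[Theorem 3.1]{GLZ17} is that $\TAM$ succeeds with $O(n\log^2(1/\epsilon))$ entries. The hard part is to show that thresholding becomes rare as the iterates approach the truth. They do this by enumerating configurations of a fresh random graph in each iteration.

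We know of no other proof of that theorem. Gu et al.\ \cite{GSYZ23} analyze alternating minimization with inexact updates, and point out that their analysis does not cover the thresholding and rescaling steps of $\TAM$. Hariri \cite{Har26} obtains exact recovery from $O(\mu_0kn\log n)$ uniform samples, with a different algorithm.

The work closest to ours in method is that of Li, Liang and Risteski \cite{LLR16}; see also \cite{SYYZ23}. Following the expander sampling results of Bhojanapalli and Jain \cite{BJ14}, they analyze a clipped form of alternating minimization without resampling. The idea that a spectral gap keeps the Gram matrices of the iterates well conditioned on average is theirs. Their theorem assumes, however, that \emph{every} sampled Gram matrix of the true singular vectors is well conditioned. This can fail at constant degree: if half of the rows of $M$ vanish, then in about $2^{-d}n$ columns only zeros are observed.

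In this paper we prove the theorem of \cite{GLZ17} in full by a spectral argument. As in \cite{GLZ17}, we set aside the columns whose sample is badly conditioned for the true singular vectors. This set does not depend on the iterates, and a second moment computation shows that it is small. Any other column is thresholded only if its Gram matrix differs from the true one by a constant, so its error can be charged to this difference. The difference is a sampling error of the same bilinear form as the ordinary least squares error, and one inequality (Lemma \ref{lem:mix}) sums both over the columns. The same inequality handles the initialization. Table \ref{tab} compares the two proofs. Beyond elementary linear algebra and probability, we quote only the second eigenvalue bound for random regular graphs and the matrix Bernstein inequality. Both are also used in \cite{GLZ17}.

\begin{table}[ht]
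\centering
\caption{The proof in \cite{GLZ17} (arXiv version) and the present one.}\label{tab}
\vspace{5pt}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.25\textwidth}|p{0.41\textwidth}p{0.24\textwidth}}
\hline
Step & \cite{GLZ17} & This paper\\
\hline\hline
Initialization & Estimate quoted from \cite{BJ14} & Lemma \ref{lem:mix}\\
Least squares error & Spectral gap, through a Kronecker product & Lemma \ref{lem:mix}\\
Thresholding caused by the iterate & Count of inaccurate rows, enumeration of configurations, Stirling asymptotics, three ranges of the distance & Lemma \ref{lem:mix}\\
Samples that are bad for the true factors & Configuration model, local limit theorem, Bernstein, switching inequality & Bernstein and a second moment\\
Contraction & Tangents of principal angles, perturbation of inverses & One projection, (\ref{eq:contract})\\
\hline
\end{tabular}
\end{table}

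Section \ref{sec:problem} sets up the model, and Section \ref{sec:main} states the algorithm and the theorem. The proof is in Section \ref{sec:analysis}, with two short lemmas proved in the appendices. Section \ref{sec:concl} lists open questions.

Our notation is as follows. We write $\sigma_l(A)$ for the $l$-th largest singular value of $A$, and $\|A\|_2$, $\|A\|_F$, $\|A\|_{2,\infty}$ for its spectral norm, its Frobenius norm and the largest Euclidean norm of a row. The $i$-th row of $X$ is $x_i^T$, and $X_S$ is the submatrix formed by the rows in $S\subseteq[n]=\{1,\dots,n\}$. A matrix $X$ is orthonormal if $X^TX=I$. For $X\in\R^{n\times k}$, $\orth(X)$ denotes any orthonormal $n\times k$ matrix whose column span contains that of $X$, such as the first factor of a QR decomposition. The abbreviation w.h.p.\ means with probability tending to $1$ as $n\to\infty$. We freely use Weyl's inequality $|\sigma_l(A)-\sigma_l(B)|\le\|A-B\|_2$, and the bounds
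\[
\sigma_k(B)\|A\|_F\le\|AB\|_F\le\sigma_1(B)\|A\|_F\qquad\text{for } B\in\R^{k\times k}.
\]

\section{Problem Formulation and Assumptions}\label{sec:problem}

Let $M=U^*\Sigma^*V^{*T}\in\R^{n\times n}$ have rank $k$, where $U^*,V^*\in\R^{n\times k}$ are orthonormal and $\Sigma^*$ is diagonal with entries $\sigma_1^*\ge\dots\ge\sigma_k^*>0$. Put $\kappa=\sigma_1^*/\sigma_k^*$. A set $\Omega\subseteq[n]\times[n]$ of observed positions is viewed as a bipartite graph between rows and columns. Its transpose is $\Omega^T$, and $P_\Omega(M)$ is the matrix $M$ with the entries outside $\Omega$ replaced by zero. When $\Omega$ is understood, we write
\[
S_j=\{i:(i,j)\in\Omega\}.
\]

Let $\mathbb G_d(n,n)$ be the uniform distribution on $d$-regular bipartite graphs with $n$ vertices on each side. Fix $d\ge3$, and let $G$ be the biadjacency matrix of such a random graph. Puder \cite[Corollary 1.6 and Appendix A]{Pud15} proved that w.h.p.\ $\sigma_2(G)<2\sqrt{d-1}+0.84\le3\sqrt d$. Let $J$ be the all-ones matrix. By regularity, $\frac dnJ$ is a top singular component of $G$. Hence
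\begin{equation}\label{eq:gap}
\Big\|\frac ndG-J\Big\|_2\le\frac{3n}{\sqrt d}\qquad\text{w.h.p.}
\end{equation}

The two assumptions on $M$ are those of \cite{GLZ17}.
\begin{itemize}
\item \textbf{Assumption 1.} For some $\mu_0\ge1$, every row of $U^*$ and of $V^*$ has norm at most $\sqrt{\mu_0k/n}$.
\item \textbf{Assumption 2.} For the given degree $d$ and a constant $\delta\in(0,1)$, a uniformly random $d$-element set $S\subseteq[n]$ satisfies w.h.p.
\[
\Big\|\frac ndU_S^{*T}U_S^*-I\Big\|_2\le\delta\qquad\text{and}\qquad\Big\|\frac ndV_S^{*T}V_S^*-I\Big\|_2\le\delta .
\]
\end{itemize}
We also work in the sparse regime of \cite{GLZ17}. That is, $k$, $\kappa$ and $\mu_0$ stay bounded as $n\to\infty$, while the degree $d$ and the parameters $\delta,\beta,\epsilon,N$ below are fixed. We abbreviate
\[
m=\mu_0k\ge1,\qquad\rho=\sqrt{m/n}.
\]

\section{Main Results}\label{sec:main}

We first recall the algorithm of \cite{GLZ17}. It has parameters $\delta\in(0,1)$ and $\beta\in(0,1-\delta)$, and it uses two operators. The operator $\mathcal T_1$ rescales each row of norm at least $2\rho$ to norm $\rho$, and leaves the other rows unchanged. The operator $\mathcal T_2$ takes a thin singular value decomposition of a $d\times k$ matrix, and moves each of the $k$ singular values to the nearest point of the interval $[\sqrt{\beta d/n},\sqrt{(2-\beta)d/n}]$.

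For an orthonormal $U\in\R^{n\times k}$ and a $d$-regular $\Omega$, let $\mathcal L(U;M,\Omega)$ be the $n\times k$ matrix with rows $\tilde v_j^T$ given by
\begin{equation}\label{eq:update}
\tilde v_j=(A_j^TA_j)^{-1}A_j^T\,(M_{ij})_{i\in S_j},\qquad A_j=\mathcal T_2(U_{S_j}).
\end{equation}
If $\|\frac ndU_{S_j}^TU_{S_j}-I\|_2\le1-\beta$, then $A_j=U_{S_j}$ and (\ref{eq:update}) is ordinary least squares. Otherwise we call column $j$ \emph{thresholded}. Thus (\ref{eq:update}) covers both branches of the update in \cite{GLZ17}.

\medskip
\noindent\textbf{The algorithm $\TAM$.}

\noindent\textbf{Input:} $d$-regular graphs $\Omega_0,\dots,\Omega_{2N}$ and the entries of $M$ on them.

\noindent\textbf{Initialize:} let $\bar U^0$ consist of the top $k$ left singular vectors of $\frac ndP_{\Omega_0}(M)$, and put $U^0=\orth(\mathcal T_1(\bar U^0))$.

\noindent\textbf{Loop:} for $t=0,\dots,N-1$, put
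\begin{align*}
\tilde V^{t+1}&=\mathcal L(U^t;M,\Omega_{t+1}), & V^{t+1}&=\orth\big(\mathcal T_1(\orth(\tilde V^{t+1}))\big),\\
\tilde U^{t+1}&=\mathcal L(V^{t+1};M^T,\Omega_{N+t+1}^T), & U^{t+1}&=\orth\big(\mathcal T_1(\orth(\tilde U^{t+1}))\big).
\end{align*}
\noindent\textbf{Output:} $M_N=U^{N-1}(\tilde V^N)^T$.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, $\beta\in(0,1-\delta)$ and $\epsilon\in(0,1)$, and put
\[
C=C(\delta,\beta)=\Big(\frac{720}{\beta\delta(1-\beta-\delta)}\Big)^2 .
\]
Let $M$ have rank $k$ and satisfy Assumption 1. Let $N\ge1+\lceil\log(2/\epsilon)/\log4\rceil$, and let each of $\Omega_0,\dots,\Omega_{2N}$ have distribution $\mathbb G_d(n,n)$. If
\begin{equation}\label{eq:d1}
d\ge Ck^3\mu_0^2\kappa^2+\frac{5\mu_0k(1+\delta/3)}{\delta^2}\log\frac1\epsilon,
\end{equation}
then w.h.p.\ the output of $\TAM$ satisfies $\|M-M_N\|_F\le\epsilon\|M\|_F$.

If $M$ also satisfies Assumption 2 with this $\delta$, then the conclusion holds as soon as
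\begin{equation}\label{eq:d2}
d\ge Ck^3\mu_0^2\kappa^2 .
\end{equation}
\end{theorem}

This contains \cite[Theorem 3.1]{GLZ17}, which has $k^4$ in place of $k^3$ and requires $\epsilon<2/3$ and independent graphs. Here the joint distribution of the graphs is arbitrary. In particular they may all be equal. In that case $\TAM$ reads only $dn$ entries, so $O(n\log(1/\epsilon))$ entries suffice under Assumption 1.

\section{Analysis of the $\TAM$ algorithm}\label{sec:analysis}

Assumption 1 is in force from now on. Put
\[
\tau=1-\beta-\delta,\qquad\eta=\frac{\beta\tau}{240\,m\kappa},\qquad y_j=\Sigma^*v_j^* .
\]
The $j$-th column of $M$ is $U^*y_j$, and $\|y_j\|_2\le\sigma_1^*\rho$. Given a $d$-regular $\Omega$ and matrices $X,Z$ with $n$ rows, define the sampling error at column $j$ by
\[
E_j(X,Z)=\frac ndX_{S_j}^TZ_{S_j}-X^TZ .
\]
It is bilinear, and $E_j(X,Z)^T=E_j(Z,X)$.

\begin{definition}
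Column $j$ is \emph{exceptional} if $\|E_j(U^*,U^*)\|_2>\delta$. Exceptional rows are defined in the same way from $V^*$ and $\Omega^T$. A $d$-regular graph $\Omega$ with biadjacency matrix $G$ is \emph{good} if
\begin{itemize}
\item[(G1)] $\|\frac ndG-J\|_2\le\eta n/\sqrt k$, and
\item[(G2)] at most $\eta^2\epsilon^2n$ columns and at most $\eta^2\epsilon^2n$ rows are exceptional.
\end{itemize}
\end{definition}

If $\Omega$ is good for $M$, then $\Omega^T$ is good for $M^T$. Each statement below about $U^*$ therefore also applies to $V^*$. Randomness enters only through the next proposition, which is proved in Section \ref{sec:random}.

\begin{proposition}\label{prop:good}
Under either set of hypotheses of Theorem \ref{thm:main}, a graph with distribution $\mathbb G_d(n,n)$ is good w.h.p.
\end{proposition}

Property (G1) is used through the following matrix-valued form of the standard estimate behind the expander mixing lemma \cite{AC88}.

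\begin{lemma}\label{lem:mix}
If $\Omega$ is good, then for all matrices $X,Z$ with $n$ rows,
\[
\Big(\sum_{j=1}^n\|E_j(X,Z)\|_F^2\Big)^{1/2}\le\frac{\eta n}{\sqrt k}\,\|X\|_{2,\infty}\|Z\|_F .
\]
\end{lemma}

\begin{proof}
Let $H=\frac ndG-J$. The $(a,b)$ entry of $E_j(X,Z)$ is $\sum_iH_{ij}X_{ia}Z_{ib}$. The sum over $j$ of its square is at most $\|H\|_2^2\sum_iX_{ia}^2Z_{ib}^2$. Summing over $a,b$ gives $\|H\|_2^2\sum_i\|x_i\|_2^2\|z_i\|_2^2\le\|H\|_2^2\|X\|_{2,\infty}^2\|Z\|_F^2$.
\end{proof}

\subsection{Initialization}

For orthonormal $X,Y\in\R^{n\times k}$ we use the Frobenius distance $\dist(X,Y)=\|(I-XX^T)Y\|_F$. Expanding the squares gives
\[
\dist(X,Y)^2=k-\|X^TY\|_F^2=\tfrac12\|XX^T-YY^T\|_F^2,
\]
so $\dist$ is symmetric and satisfies the triangle inequality.

We will compare an orthonormal $U\in\R^{n\times k}$ with its projection $W=U^*K$ onto the true column space, where $K=U^{*T}U$. Writing $s=\dist(U,U^*)$, we have
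\begin{equation}\label{eq:proj}
\|K\|_2\le1,\qquad\|W\|_{2,\infty}\le\rho,\qquad\|U-W\|_F=s,\qquad\sigma_k(K)=\sigma_k(W)\ge1-s .
\end{equation}
The second bound follows from the first and Assumption 1, and the last follows from Weyl's inequality.

The next two lemmas say that the algorithm starts close to $U^*$, and that $\mathcal T_1$ restores incoherence at the price of a factor $2$ in the distance. They are proved in Appendices \ref{ap:init} and \ref{ap:trunc}.

\begin{lemma}\label{lem:init}
If $\Omega_0$ is good, then $\dist(\bar U^0,U^*)\le1/4$.
\end{lemma}

\begin{lemma}\label{lem:trunc}
Let $\bar U\in\R^{n\times k}$ be orthonormal with $\dist(\bar U,U^*)\le1/4$. Then $U=\orth(\mathcal T_1(\bar U))$ satisfies $\|U\|_{2,\infty}\le3\rho$ and $\dist(U,U^*)\le2\,\dist(\bar U,U^*)$.
\end{lemma}

\subsection{Convergence of the iterates. Proof of Theorem \ref{thm:main}}

If all entries were observed, the update of $U$ would be $M^TU$. Following \cite{JNS13,GLZ17}, we treat the actual update as a perturbation of this step of the power method. The main estimate is the following.

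\begin{theorem}\label{thm:F}
Let $\Omega$ be good, and let $U\in\R^{n\times k}$ be any orthonormal matrix with $\|U\|_{2,\infty}\le3\rho$. Then $F=\mathcal L(U;M,\Omega)-M^TU$ satisfies
\[
\|F\|_F\le\frac{\sigma_k^*}{16}\big(\dist(U,U^*)+\epsilon\big).
\]
\end{theorem}

We prove it in Section \ref{sec:F}, after deducing the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:good} and a union bound, w.h.p.\ all $2N+1$ graphs are good. Assume that they are. Let $s_0,s_1,s_2,\dots$ be the distances of the successive iterates $U^0,V^1,U^1,\dots$ from $U^*,V^*,U^*,\dots$. We claim that all rows of these iterates have norm at most $3\rho$, and that
\begin{equation}\label{eq:rec}
s_h\le\frac12,\qquad s_{h+1}\le\frac{s_h+\epsilon}4 .
\end{equation}
Lemmas \ref{lem:init} and \ref{lem:trunc} give $\|U^0\|_{2,\infty}\le3\rho$ and $s_0\le1/2$.

For the inductive step it suffices, by symmetry, to start from an iterate $U$ with $\|U\|_{2,\infty}\le3\rho$ and $s=\dist(U,U^*)\le1/2$. With $K$ as in (\ref{eq:proj}), its update is $\tilde V=M^TU+F=V^*\Sigma^*K+F$. Let $\bar V=\orth(\tilde V)$. The projection $I-\bar V\bar V^T$ annihilates $\tilde V$, and $\sigma_k(K)\ge1/2$. Hence
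\begin{equation}\label{eq:contract}
\frac{\sigma_k^*}2\,\dist(\bar V,V^*)\le\|(I-\bar V\bar V^T)V^*\Sigma^*K\|_F=\|(I-\bar V\bar V^T)F\|_F\le\|F\|_F .
\end{equation}
Theorem \ref{thm:F} now gives $\dist(\bar V,V^*)\le(s+\epsilon)/8\le1/4$. By Lemma \ref{lem:trunc}, the next iterate has rows of norm at most $3\rho$ and distance at most $(s+\epsilon)/4\le1/2$ from $V^*$. This proves the claim.

Iterating (\ref{eq:rec}) gives $s_h\le4^{-h}/2+\epsilon/3$. The matrix $U=U^{N-1}$ has index $h=2(N-1)$, for which $4^{-h}\le\epsilon/2$. So $s=\dist(U,U^*)\le7\epsilon/12$. Write $\tilde V^N=M^TU+F$. Then $M-M_N=(I-UU^T)M-UF^T$, and Theorem \ref{thm:F} yields
\[
\|M-M_N\|_F\le\sigma_1^*s+\frac{\sigma_k^*}{16}(s+\epsilon)\le\epsilon\sigma_1^*\le\epsilon\|M\|_F .\qedhere
\]
\end{proof}

\subsection{Bounding the error of one update. Proof of Theorem \ref{thm:F}}\label{sec:F}

\begin{proof}[Proof of Theorem \ref{thm:F}]
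Let $s$, $K$ and $W$ be as in (\ref{eq:proj}), and put $R=(I-UU^T)U^*$. Then
\[
U^*=UK^T+R,\qquad U^TR=0,\qquad\|R\|_F=s .
\]
The $j$-th row of $F$ is the transpose of $f_j=\tilde v_j-K^Ty_j$, and the vector of observations in (\ref{eq:update}) is $U^*_{S_j}y_j$. Let $\chi_j=1$ if column $j$ is exceptional, and $\chi_j=0$ otherwise. We claim that for every $j$,
\begin{equation}\label{eq:row}
\|f_j\|_2\le\frac{\|y_j\|_2}{\beta}\Big(\|E_j(U,R)\|_F+\frac3\tau\|E_j(U+W,U-W)\|_F+2\sqrt m\,\chi_j\Big).
\end{equation}

Suppose first that $j$ is not thresholded. Then $B=\frac ndU_{S_j}^TU_{S_j}$ satisfies $\|B^{-1}\|_2\le1/\beta$, and
\[
\tilde v_j=B^{-1}\,\frac ndU_{S_j}^T\big(U_{S_j}K^T+R_{S_j}\big)y_j=K^Ty_j+B^{-1}E_j(U,R)\,y_j .
\]
So the first term of (\ref{eq:row}) bounds $\|f_j\|_2$.

Now suppose that $j$ is thresholded, and put $B^*=\frac ndU_{S_j}^{*T}U_{S_j}^*$. By the definition of $\mathcal T_2$, the matrix $(A_j^TA_j)^{-1}A_j^T$ has spectral norm at most $\sqrt{n/(\beta d)}$. Therefore
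\begin{equation}\label{eq:crude}
\|f_j\|_2\le\sqrt{\frac n{\beta d}}\,\|U_{S_j}^*y_j\|_2+\|y_j\|_2\le\frac{\|y_j\|_2}\beta\Big(\|B^*\|_2^{1/2}+1\Big).
\end{equation}
Assumption 1 gives $\|B^*\|_2\le m$, so the last bracket is at most $2\sqrt m$. This proves (\ref{eq:row}) if $j$ is exceptional. If $j$ is not exceptional, then $\|B^*\|_2\le2$ and the bracket is at most $3$. In this case we also have
\[
\|E_j(U,U)\|_2>1-\beta,\qquad\|E_j(W,W)\|_2=\|K^TE_j(U^*,U^*)K\|_2\le\delta .
\]
The difference $E_j(U,U)-E_j(W,W)$ thus has spectral norm greater than $\tau$. By bilinearity, this difference is the symmetric part of $E_j(U+W,U-W)$. Hence $\frac3\tau\|E_j(U+W,U-W)\|_F>3$, and (\ref{eq:row}) again follows from (\ref{eq:crude}).

Finally, take the Euclidean norm over $j$ in (\ref{eq:row}). For the first two terms use Lemma \ref{lem:mix}, dropping the factor $1/\sqrt k$, with $\|U\|_{2,\infty}\le3\rho$, $\|U+W\|_{2,\infty}\le4\rho$ and $\|R\|_F=\|U-W\|_F=s$. For the third term use (G2). Since $n\rho^2=m$, we obtain
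\begin{align*}
\|F\|_F&\le\frac{\sigma_1^*\rho}\beta\Big(3\eta n\rho s+\frac{12}\tau\,\eta n\rho s+2\eta\epsilon\sqrt{mn}\Big)\\
&\le\frac{15\,\sigma_1^*m\eta}{\beta\tau}(s+\epsilon)=\frac{\sigma_k^*}{16}(s+\epsilon).\qedhere
\end{align*}
\end{proof}

\subsection{Bounding the number of exceptional columns. Proof of Proposition \ref{prop:good}}\label{sec:random}

We need the matrix Bernstein inequality in the following form.

\begin{theorem}[{\cite[Theorem 6.1.1]{Tro15}}]\label{thm:bern}
Let $X_1,\dots,X_d$ be independent symmetric random $k\times k$ matrices with $\mathbb EX_l=0$, $\|X_l\|_2\le L$ and $\|\sum_l\mathbb EX_l^2\|_2\le v$. Then for all $t>0$,
\[
\mathbb P\Big(\Big\|\sum_lX_l\Big\|_2\ge t\Big)\le2k\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
\]
\end{theorem}

We also use an elementary comparison. A sequence of $r$ independent uniform elements of $[n]$ has a repetition with probability at most $r^2/n$, and given that it has none, it is a uniform sample without replacement. So sampling $r$ elements with and without replacement differ by at most $r^2/n$ in total variation.

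\begin{proof}[Proof of Proposition \ref{prop:good}]
In both cases $d\ge Ckm^2\kappa^2$. This gives $3/\sqrt d\le\eta/\sqrt k$, so (G1) holds w.h.p.\ by (\ref{eq:gap}). For (G2) it suffices, by symmetry, to treat the columns. Let $i_1,\dots,i_d$ be independent and uniform in $[n]$, and put
\[
X_l=n\,u^*_{i_l}u_{i_l}^{*T}-I,\qquad p=\mathbb P\Big(\Big\|\sum_{l=1}^dX_l\Big\|_2>\delta d\Big).
\]

We first show that $p\le\eta^2\epsilon^2/2$ for large $n$. Under Assumption 2 the comparison above gives $p=o(1)$. This is enough, because $\eta\epsilon$ is bounded away from zero. Suppose instead that (\ref{eq:d1}) holds. We have $\mathbb EX_l=0$, and Assumption 1 gives $\|X_l\|_2\le m$ and
\[
0\preceq\mathbb EX_l^2=n\sum_i\|u_i^*\|_2^2\,u_i^*u_i^{*T}-I\preceq mI .
\]
Apply Theorem \ref{thm:bern}, then (\ref{eq:d1}), then $e^{-x}\le2/x^2$, and finally the value of $C$:
\[
p\le2k\exp\Big(-\frac{\delta^2d}{2m(1+\delta/3)}\Big)\le2k\,\epsilon^{5/2}e^{-C\delta^2km\kappa^2/3}\le\Big(\frac{6\epsilon}{C\delta^2m\kappa}\Big)^2\le\frac{\eta^2\epsilon^2}2 .
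\]

It remains to show that the fraction of exceptional columns is close to $p$. Relabeling the rows of the graph by an independent uniform permutation $\pi$ preserves the distribution $\mathbb G_d(n,n)$. We may therefore fix a $d$-regular graph with neighborhoods $S_j$, and consider the random graph with neighborhoods $\pi(S_j)$. Let $\chi_j$ indicate that column $j$ is exceptional in this graph.

If $S_j\cap S_{j'}=\emptyset$, then the values of $\pi$ on $S_j\cup S_{j'}$ are a sample of size $2d$ without replacement. Under sampling with replacement, $\chi_j$ and $\chi_{j'}$ would be independent with mean $p$. Hence $\mathbb E(\chi_j-p)(\chi_{j'}-p)=O(d^2/n)$. For each $j$, there are at most $d^2$ indices $j'$ with $S_j\cap S_{j'}\ne\emptyset$. Consequently
\[
\mathbb E\Big(\frac1n\sum_{j=1}^n\chi_j-p\Big)^2=O(d^2/n),
\]
with an absolute implied constant. By Markov's inequality, w.h.p.\ $\frac1n\sum_j\chi_j\le p+\eta^2\epsilon^2/2\le\eta^2\epsilon^2$.
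\end{proof}

\section{Conclusions and Open Questions}\label{sec:concl}

The guarantee for $\TAM$ rests on two properties of the sampling graphs: a spectral gap, and a small number of exceptional rows and columns. Neither property refers to the iterates, which is why fresh samples are unnecessary.

The factor $1/\sqrt k$ in (G1) is used only in Lemma \ref{lem:init}. It is natural to ask whether a sharper analysis of the initialization reduces $k^3$ to $k^2$ in Theorem \ref{thm:main}. Gamarnik, Li and Zhang also conjectured that $\TAM$ has the same sample complexity under independent uniform sampling. Our argument does not settle this, since vertices of large degree destroy (G1) in an Erd\H{o}s--R\'enyi graph of bounded average degree.

\appendix

\section{Proof of Lemma \ref{lem:init}}\label{ap:init}

The spectral estimate used here is due to Bhojanapalli and Jain \cite[Theorem 4.1]{BJ14}. We derive it from Lemma \ref{lem:mix}.

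\begin{proof}
Let $A=\frac ndP_{\Omega_0}(M)$, and let $z\in\R^n$ be a unit vector. The $j$-th entry of $(A-M)^Tz$ is $y_j^TE_j(U^*,z)$. Lemma \ref{lem:mix} therefore gives
\[
\|A-M\|_2\le\sigma_1^*\rho\cdot\frac{\eta n}{\sqrt k}\,\rho=\frac{\sigma_1^*\eta m}{\sqrt k}.
\]
Let $Q=I-\bar U^0(\bar U^0)^T$. As $M$ has rank $k$, we have $\|QA\|_2=\sigma_{k+1}(A)\le\|A-M\|_2$, and so $\|QM\|_2\le2\|A-M\|_2$. Since $QM$ has rank at most $k$,
\[
\sigma_k^*\,\dist(\bar U^0,U^*)\le\|QM\|_F\le\sqrt k\,\|QM\|_2\le2\sigma_1^*\eta m\le\frac{\sigma_k^*}4 .\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:trunc}}\label{ap:trunc}

We use the row-by-row comparison of \cite[Appendix B]{GLZ17}, with the projection of $\bar U$ in place of a rotation of $U^*$.

\begin{proof}
Put $s=\dist(\bar U,U^*)$, $X=\mathcal T_1(\bar U)$ and $W=U^*U^{*T}\bar U$. The operator $\mathcal T_1$ either fixes a row or moves it to the nearest point of the ball of radius $\rho$ about the origin. By (\ref{eq:proj}), every row of $W$ lies in this ball. Hence $\|\bar U-X\|_F\le\|\bar U-W\|_F=s$.

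It follows that $\sigma_k(X)\ge1-s\ge3/4$. So $X=UT$ for a $k\times k$ matrix $T$ with $\|T^{-1}\|_2\le4/3$, and $\|U\|_{2,\infty}\le\frac43\cdot2\rho\le3\rho$. Moreover $\dist(U,\bar U)=\|(I-UU^T)(\bar U-X)\|_F\le s$, and the triangle inequality gives $\dist(U,U^*)\le2s$.
\end{proof}

\end{document}
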